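# Tight Bounds for PAC Top-k Identification under SST in Limited Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy pairwise comparisons are needed to select an approximately best set of $k$ out of $n$ items in few parallel rounds, assuming only strong stochastic transitivity (SST). Agarwal, Khanna and Patil (2022) gave algorithms using $O((n^{4/3}+nk)\log^2 n)$ comparisons in two rounds and $O(nk\log^2 n)$ in three, and asked whether the remaining polylogarithmic gaps can be closed. We close both. For tolerance $\epsilon$, a fixed small error probability, and $k\le n/\sqrt{\log n}$, the query complexity is
$$\Theta\Big(\epsilon^{-2}\big(n^{4/3}(\log 2k)^{1/3}+nk\sqrt{\log n}\big)\Big)\quad\text{in two rounds,}$$
$$\Theta\Big(\epsilon^{-2}\big(n\sqrt{\log n\,\log 2k}+nk\sqrt{\log\log n}\big)\Big)\quad\text{in three rounds.}$$
Thus neither the earlier upper bounds nor the earlier lower bounds were tight. Our characterizations extend to all $k\le n/2$, and the two-round bound is also tight in the error probability $\delta$, down to $\delta=1/n$. For any number $r\ge3$ of rounds we determine the complexity whenever $k\ge(\log^{(r-2)}n)^{1/2}$.

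## 1 INTRODUCTION

Crowdsourcing platforms, recommendation systems and tournaments often have to choose the best $k$ items from unreliable comparisons. When feedback is slow, comparisons are requested in a few large batches. An *$r$-round algorithm* submits $r$ batches, each chosen using the outcomes of the earlier ones.

Let item $i$ beat item $j$ with probability $\frac12+M_{ij}$, independently in each comparison, where $M_{ij}=-M_{ji}$. The SST model posits an unknown total order $\succ$ such that $M_{ij}\ge0$ for $i\succ j$, and $M_{hj}\ge\max\{M_{hi},M_{ij}\}$ for $h\succ i\succ j$. Equivalently, $M_{ij}$ does not decrease when $i$ is replaced by a better item or $j$ by a worse one. Margins may be tiny or zero, so one asks for an approximate answer.

**Definition 1 (PAC top-$k$ identification).** A set $S\subseteq V$ is *closed* in $V$ if $M_{ji}<\epsilon$ for all $i\in S$ and $j\in V\setminus S$. A closed set of size $k$ *solves* $(V,k)$. Let $Q_r$ be the least worst-case number of comparisons of a randomized $r$-round algorithm that solves $([n],k)$ with probability at least $1-\delta$ on every SST instance.

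Agarwal et al. (2022) proved $Q_2=O(\epsilon^{-2}(n^{4/3}+nk)\log^2(n/\delta))$ and $Q_3=O(\epsilon^{-2}nk\log^2(n/\delta))$. They complemented the known bound $Q_2=\Omega(n^{4/3})$ with a bound of $\Omega(nk)$ for $\delta\le k/(8(n-1))$. We address the first open question of their paper:

> *What is the query complexity of PAC top-k identification under SST in two and in three rounds, up to constant factors?*

Throughout, $1\le k\le n/2$, $0<\epsilon\le1/4$, and $1/n\le\delta\le\delta_0$ for a small absolute constant $\delta_0$, and $n$ is sufficiently large. In statements "for fixed $\delta$", constants may depend on $\delta$. They never depend on $r$. Logarithms are natural. Put $\ell_0=n$, $\ell_j=\log^{(j)}n=\max\{1,\log\ell_{j-1}\}$, $\ell=\ell_1$ and $L=\log(1/\delta)$. For $r\ge2$ define
$$u=\ell_{r-1}+L,\qquad \gamma=\frac{k^2u}{n^2L},\qquad 
F_r=\begin{cases}nk\sqrt{Lu}&\text{if }\gamma\le1,\\ n^2(L+\log\gamma)&\text{if }\gamma>1.\end{cases}$$
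Since $nk\sqrt{Lu}=n^2L\sqrt\gamma$, we always have $nkL\le F_r=O(nk\sqrt{Lu})$.

### 1.1 Summary of Key Contributions (Table 1)

1. **Two rounds.** For all parameters above,
$$\epsilon^2Q_2=\Theta\big(F_2+n^{4/3}(L+(L\log k)^{1/3})\big).$$
2. **Three rounds.** For fixed $\delta$ and all $k$, $\epsilon^2Q_3=\Theta(F_3+n\sqrt{\log n\log 2k})$.
3. **More rounds.** We always have $\epsilon^2Q_r=\Omega(F_r)$. For $r\ge3$ this is tight when $k\ge n^{0.4}$. For fixed $\delta$ it is tight as soon as $k\ge\sqrt{\ell_{r-2}}$.

**Table 1:** Bounds on $\epsilon^2Q_r$ for fixed $\delta$ and $k\le n/\sqrt{\log n}$.

| Rounds | Agarwal et al. (2022) | This paper |
|---|---|---|
| 2 | $O((n^{4/3}+nk)\log^2n)$ | $\Theta(n^{4/3}(\log2k)^{1/3}+nk\sqrt{\log n})$ |
| 3 | $O(nk\log^2n)$ | $\Theta(n\sqrt{\log n\log2k}+nk\sqrt{\log\log n})$ |
| $r\ge4$ | $O(nk(\ell_{\lfloor r/2\rfloor-2}+\log k)+k^2\log^3k)$ if $r\ge6$ | $\Theta(nk\sqrt{\ell_{r-1}})$ if $k\ge\sqrt{\ell_{r-2}}$ |

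### 1.2 Overview of Challenges and Key Ideas

**Lower bounds.** Take $N$ tied items, and let one hidden item beat a hidden $1/(2k)$ fraction of them by margin $\epsilon$. Solving this instance in $r-1$ rounds costs about $Nk\ell_{r-1}$, in units of $\epsilon^{-2}$ comparisons. Now place these items above $n-N$ clearly worse ones. With budget $nkx$ and $N=n/x$, the first round can locate the $N$ items but learns little about their internal structure. Hence $nkx\gtrsim nk\ell_{r-1}/x$, which explains the square root. The factors involving $\log k$ arise because many items near the boundary must be handled correctly at once.

**The 2-round algorithm.** Random anchors narrow the problem to a window of items. If the window stops shrinking while it is still large, most of its items are safe to select, and we must verify about $k$ candidates against the whole window. We screen these pairs cheaply in the first round and confirm only the suspicious ones afterwards. The screening may miss many violations, so a union bound is unavailable. However, under SST the violations form a staircase. A violation in position $(x,y)$ can hurt only if $x+y-1$ violations are all missed, and these probabilities are summable.

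If the window becomes small, first-round knockout tournaments identify the items that deserve attention. These tournaments may lose some top items. We give a one-round procedure that tolerates such losses.

**Three or more rounds.** For small $k$ we cannot afford even one accurate anchor in the first round. We proceed with inaccurate anchors and verify them in parallel with the rest of the computation. Whenever an assumption made along the way turns out to be unjustified, the verification itself supplies a solution.

### 1.3 Related Work

The closest work is Agarwal et al. (2022), whose bounds are, to our knowledge, the best published ones for this problem. We use their winner sets, and their observation that a large set which anchors cannot split consists mostly of safe items. Falahatgar et al. (2017) find a PAC maximum under SST with linearly many sequential comparisons. Ren et al. (2020) treat top-$k$ selection under an additional triangle inequality.

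In the noisy comparison model of Feige et al. (1994), every margin is a fixed constant. Selection in few rounds in that model was studied by Braverman et al. (2016, 2019) and Cohen-Addad et al. (2020). In particular, Braverman et al. (2019) showed that two rounds cost $\Theta(n^{4/3})$ for every $k$. We borrow their one-round knockout bracket, and their idea of using anchors at several densities and precisions. Elimination with tower-type growth in precision, and iterated-logarithm lower bounds, appear in Goyal and Saks (2010), Agarwal et al. (2017) and Cohen-Addad et al. (2020). Our Lemma 4 is a version of that elimination scheme.

## 2 LOWER BOUNDS FOR LIMITED ADAPTIVITY

The first bound applies to any number of rounds.

**Theorem 1.** For every $r\ge2$, $\epsilon^2Q_r=\Omega(F_r)$.

For small $k$, two and three rounds face further obstacles.

**Theorem 2.** We have $\epsilon^2Q_2=\Omega(n^{4/3}(L+(L\log k)^{1/3}))$ and $\epsilon^2Q_3=\Omega(n\sqrt{\log n\log2k})$.

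The proofs are in Appendices B and C.

## 3 CONSTANT-ROUND ALGORITHMS FOR PAC TOP-k IDENTIFICATION

We first fix some terminology. The *cost* of a procedure is $\epsilon^2$ times its number of comparisons. The letter $C$ denotes a sufficiently large constant, and $\eta=\epsilon/20$. Rank 1 is best.

**Tests.** A *test of strength* $m\ge1$ compares a pair $O(m/\epsilon^2)$ times. It returns an estimate that is *accurate*, meaning $|\hat M_{ij}-M_{ij}|<\eta$, with probability at least $1-e^{-m}$. A *strong* test has strength $10\ell$.

**Winner sets.** Relative to a current set $V$, called the window, put
$$W_s(a)=\{j\in V:M_{ja}\ge s\eta\},\qquad \hat W_s(a)=\{j\in V:\hat M_{ja}\ge s\eta\}.$$
By SST, $W_s(a)$ is an initial segment of $V$ that grows as $a$ gets worse. With accurate tests, $W_{s+1}(a)\subseteq\hat W_s(a)\subseteq W_{s-1}(a)$. For $2\le s\le19$, any set between these two bounds is closed. Indeed, its members are better than $a$, so an item beating one of them by $\epsilon$ lies in $W_{20}(a)$.

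**Reductions.** We use three facts.

- **(R1)** Let $X$ be closed in $V$. If $|X|\ge k$, a solution of $(X,k)$ solves $(V,k)$. Otherwise, $X$ together with a solution of $(V\setminus X,k-|X|)$ solves $(V,k)$.
- **(R2)** $S$ solves $(V,k)$ for $M$ exactly when $V\setminus S$ solves $(V,|V|-k)$ for the SST matrix $-M$. By reversing the order, we may therefore assume that the target is at most $|V|/2$. This never increases the target.
- **(R3)** If $X\subseteq V$ contains the best $k$ items of $V$, a solution $S$ of $(X,k)$ solves $(V,k)$. Indeed, if any item violates closedness, so does the best item outside $S$, and that item is then among the best $k$.

**Flat windows.** A triple $(V,k',T)$ is *flat* if $T$ is closed in $V$, $|T|<k'\le|V|/2$, and $W_{11}(i)\subseteq T$ for each of the best $\lceil0.7|V|\rceil$ items $i$ of $V$.

**Labels.** Let $\mathrm{Top}$ be the best $k'$ items of $V$, where $k'$ is the current target. To *label* an item $a$ is to declare correctly one of the following:

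- *heavy*: $\mathrm{Top}\subseteq W_5(a)$;
- *light*: $|W_9(a)|<k'$, in which case we also supply a set $T(a)$ with $W_{11}(a)\subseteq T(a)\subseteq W_9(a)$.

The sets $W_9(a)$ are nested, so any union of sets $T(a)$ is closed and has fewer than $k'$ items. Consequently, **$k'$ light items yield a solution**: take the union of their sets $T(a)$ and pad it with these items.

### 3.1 A 2-Round Algorithm

**Theorem 3.** $\epsilon^2Q_2=\Theta\big(F_2+n^{4/3}(L+(L\log k)^{1/3})\big)$.

The upper bound is achieved by Algorithm 1 with $r=2$. Its subroutines are specified in Appendix D:

- SHRINK (Lemma 3) reduces the window, or stalls and certifies that most of it is safe.
- FLAT (Lemma 5) solves a flat window.
- FILTER (Lemma 6) retains the frequent winners of random tournaments.
- DECODE (Lemma 7) solves a window in one round, despite some missing items.

> **Algorithm 1.** Let $\lambda=n^{1/3}(L+(L\log k)^{1/3})$, $\rho=\lceil n^{0.6}\rceil$ and $t_h=\delta^{-100}(20/19)^h$, where $h$ runs from $0$ to the first index with $t_h\ge n$.
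>
> **Round 1 (in parallel).**
> - Draw $\lceil C\ell\rceil$ independent batches of anchors, each containing every item independently with probability $C\ell n^{-3/4}$. Test all anchors strongly against all items.
> - Run the first round of FLAT.
> - For each $h$, make the comparisons of FILTER with strength $2\log t_h$ and group size $x_h=\lceil\lambda/((L+h)(h+1)^2)\rceil$. Also make those of a single tournament with group size $\lceil\lambda\rceil$.
>
> **After round 1.** Starting from $([n],k)$, apply (R2) and SHRINK, with a fresh batch each time, while the window has more than $n^{3/4}$ items.
> 1. If SHRINK stalls on $(V,k')$ with set $T$, finish by running FLAT on $(V\setminus T,k'-|T|,\emptyset)$.
> 2. Otherwise let $(U,k')$ be the remaining problem. If $k\ge n^{0.55}$ or $|U|\le\rho$, finish with the one-round algorithm of Corollary 2.
> 3. Otherwise let $Z_h$ be the outputs of the filters on $U$, and $Z_*$ the winners of the single tournament on $U$. In **round 2**, make the tests of DECODE for these sets. Also sample each item of $U$ with probability $C(k+\ell)/\rho$ and test it strongly against $U$. Label a sampled item $a$ heavy if $|\hat W_8(a)|\ge k'$, and otherwise light with $T(a)=\hat W_{10}(a)$. If $k'$ items are light, use their solution. If not, decode $(V_0,k')$, where $V_0=\bigcap_{a\text{ heavy}}\hat W_2(a)$.
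>
> **Output** the set obtained by undoing the reductions. (A target of zero is solved immediately.)

### 3.2 A 3-Round Algorithm

**Theorem 4.** For fixed $\delta$, $\epsilon^2Q_3=\Theta(F_3+n\sqrt{\log n\log2k})$.

For $k\ge n^{0.4}$ we use Algorithm 1 and give the extra round to FLAT. For smaller $k$ we use Algorithm 2, which we state for every $r\ge3$.

> **Algorithm 2.** Let $\lambda=C(k\sqrt{\ell_{r-1}}+\sqrt{\ell_{r-2}\log2k})$, $\nu=n\lambda^{-0.6}$ and $\rho=\lfloor n/(1000\lambda)\rfloor$.
>
> **Round 1 (in parallel).**
> - Draw $\lceil20\log\lambda\rceil$ batches, each of $\lceil400\lambda^{0.6}\log\lambda\rceil$ independent uniform anchors. Test them against all items at strength $10\log\lambda$.
> - Run the first round of FLAT.
> - Make the comparisons of FILTER with strength $\log(k/\delta)$ and group size $\lceil\lambda/\log(k/\delta)\rceil$.
> - Draw $10k$ disjoint random groups of size $x'=\lceil\sqrt{n\log(2k)/k}\rceil$. Run Corollary 2 on each, with target $1$ and tolerance $\eta$. Let $A_2$ be the selected items.
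>
> **After round 1.** Set $V=[n]$. While $|V|>\nu$, take the first $\lceil100\log\lambda\rceil$ anchors of a fresh batch that lie in $V$. Call such an anchor *small* if $|\hat W_4(a)|\le\nu$. If one of them is not small and has $|\hat W_2(a)|\le0.95|V|$, replace $V$ by $\hat W_2(a)$. Otherwise *stall* and leave the loop.
>
> On a stall, let $A_0$ be the small anchors of the last iteration and put $U=\bigcup_{a\in A_0}\hat W_4(a)$. Without a stall, put $U=V$. Let $A_1$ contain each item of $U$ with probability $10kL/\rho$. Let $Z$ be the output of FILTER on $U$.
>
> **Rounds $2,\dots,r$ (in parallel).**
> 1. On a stall, label $A_0$ relative to $V$ (Lemma 8), and continue FLAT on $V$.
> 2. Label $A_1\cup A_2$ relative to $U$ (Lemma 8).
> 3. In rounds $2,\dots,r-1$, sieve $Z$ against random members of $A_2$ (Appendix F). In round $r$, run Corollary 2 on the survivors.
>
> **Output.** If there was a stall and all of $A_0$ is light, return FLAT's answer with $T=\bigcup_{a\in A_0}T(a)$. Otherwise, if $k$ items of $A_1\cup A_2$ are light, return their solution. Otherwise return the answer of branch 3.

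## 4 A PARAMETERIZED ALGORITHM FOR PAC TOP-k IDENTIFICATION

The same two algorithms give a tradeoff for every number of rounds.

**Theorem 5.** Let $r\ge3$. If $k\ge n^{0.4}$, then $\epsilon^2Q_r=\Theta(F_r)$. For fixed $\delta$ and every $k$,
$$\epsilon^2Q_r=O\big(F_r+n\sqrt{\ell_{r-2}\log2k}\big).$$

The proof is in Appendices E and F. The function $k^2/\log2k$ is increasing and $F_r\ge\min\{nk\sqrt{\ell_{r-1}},n^2\}$. Hence
$$k\ge\sqrt{\ell_{r-2}}\quad\Longrightarrow\quad n\sqrt{\ell_{r-2}\log2k}=O(F_r).\tag{1}$$

**Corollary 1.** For fixed $\delta$, $r\ge3$ and $k\ge\sqrt{\ell_{r-2}}$, we have $\epsilon^2Q_r=\Theta(F_r)$.

## 5 CONCLUSION

We have determined the two-round and three-round query complexities of PAC top-$k$ identification under SST, up to constant factors, for every $k\le n/2$. Three regimes are not settled here: $r\ge4$ with $k<\sqrt{\ell_{r-2}}$, the dependence on $\delta$ when $r\ge3$ and $k<n^{0.4}$, and error probabilities far below $1/n$.

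---

# Supplementary Material

## A Concentration Inequalities and Change of Measure

Besides the Markov, Chernoff and Hoeffding inequalities, we use two standard tools.

**Lemma 1.** Let $\xi_1,\dots,\xi_J$ be independent with mean zero and variance at most $\sigma^2$, and let $\mathcal R$ be a family of subsets of $[J]$. Then
$$\mathbb E\max_{R\in\mathcal R}\Big|\sum_{z\in R}\xi_z\Big|\le2\sigma\sqrt{2J\log(2|\mathcal R|)}.$$

*Proof.* Symmetrization inserts independent random signs at the price of a factor 2. Given the $\xi_z$, the finite-class bound (Massart, 2000) bounds the expected maximum by $(2\log(2|\mathcal R|)\sum_z\xi_z^2)^{1/2}$. Apply Jensen's inequality. ∎

The *load* on a set of pairs is $\epsilon^2$ times the number of comparisons made on them. We use the same symbol for an oracle and for the law of the transcript it generates.

**Lemma 2.** Let $P,P'$ be oracles with margins in $\{0,\pm\epsilon\}$. Consider the load on the comparisons, specified by pair and round, on which they differ. The likelihood ratio $\Lambda$ of the first $\lfloor I/\epsilon^2\rfloor$ such comparisons satisfies $\mathbb E_P\Lambda=1$ and $\mathbb E_P\Lambda^2\le e^{22I}$. Moreover:

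(a) If the load is at most $I$ on an event $E$, then $P'(E)\le e^{11I}\sqrt{P(E)}$ and $P'(E)\ge e^{-22I}P(E)^2$.

(b) For $I\le1$, $\mathrm{TV}(P,P')=O(P(\text{load}>I)+\sqrt I)$. In particular, expected load $\mu$ gives distance $O(\mu^{1/3})$.

*Proof.* One comparison has $\chi^2$-divergence at most $(2\epsilon)^2/(3/16)<22\epsilon^2$, which gives the moment bound. Cauchy–Schwarz gives the first inequality in (a), and exchanging $P,P'$ gives the second. For (b), the law $\Lambda\cdot P$ is within $\sqrt{e^{22I}-1}$ of $P$ and agrees with $P'$ until the load exceeds $I$. ∎

Both parts survive averaging over random instances, part (a) by Jensen's inequality. We often apply them to the first $i$ rounds only. These rounds also determine the queries of round $i+1$.

## B Proof of Theorem 1

In Appendices B and C we fix a distribution over instances, so the algorithm may be assumed deterministic. Its cost is at most $B$, and $c>0$ is a sufficiently small absolute constant. A *layered* instance is an ordered partition of the items, with margin $0$ within layers and $\epsilon$ from earlier to later layers. It satisfies SST.

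**Distribution over instances.** Let $B=cF_r$, and let $b\ge1$ be an integer with $2kb\le n$. Choose a uniform set $X$ of $2kb$ items. Partition it uniformly into a set $X'$ of size $kb$ and blocks $D_1,\dots,D_k$ of size $b$. Let $P_0$ have layers $(X,[n]\setminus X)$.

Choose $z=(t,\beta)$ uniformly from the $J=k^2b$ elements of $X'\times[k]$. The instance $P_z$ additionally has $M_{ti}=\epsilon$ for $i\in D_\beta$. It satisfies SST, with $t$ first and $D_\beta$ last within $X$. Below, "load" refers to $\{t\}\times D_\beta$, and "error" means that the output does not solve $P_z$.

Under $P_0$, the transcript is independent of the partition and of $z$, given $X$. An output not contained in $X$ is always an error. An output contained in $X$ omits $t$ and meets $D_\beta$ with probability at least $\frac12(1-(1-\frac1{2b})^b)$. Thus
$$P_0(\text{error})\ge0.19.\tag{2}$$
The $J$ sets $\{t\}\times D_\beta$ are disjoint, so the expected total load under $P_0$ is at most $\mu=B/J$. The expected first-round load is at most $\mu_1=4Bb/n^2$.

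Let $H_z$ answer round 1 according to $P_0$ and later rounds according to $P_z$. Put $I_i=\ell_{r+1-i}/100$ for $2\le i\le r$.

**Claim.** Let $P^*$ be $P_z$ or $H_z$. Suppose that $\ell_{r-1}\ge L$, $kb\ge\sqrt n$ and $\mu\le I_2$. Suppose also that under $P^*$ the load after round 2 exceeds $I_2$ with probability at most $0.02$. Then $P^*(\text{error})\ge0.15$.

*Proof.* Let $2\le i<r$ and $x=\ell_{r+1-i}\ge L$. Consider the event that the load is at most $I_i$ after round $i$ but exceeds $I_{i+1}$ after round $i+1$. It is determined by the first $i$ rounds. By Lemma 2(a), its probability is at most
$$e^{11I_i}\sqrt{\mu/I_{i+1}}\le e^{0.11x}\sqrt{xe^{-x}}\le e^{-x/4}.$$
Each successive $x$ is the exponential of the previous one, so these terms sum to at most $0.01$. The final load therefore exceeds $I_r=\ell/100$ with probability at most $0.03$.

Fix $X$ and its partition. Realize $P_0$ by answering the comparisons in each set $\{t\}\times D_\beta$ from a separate tape of fair bits. When $P^*=H_z$, use the tapes only from round 2 on. Let $\Lambda_z$ be the likelihood ratio for giving bias $\epsilon$ to the first $\lfloor I_r/\epsilon^2\rfloor$ bits of tape $z$, whether or not they are read. The $\Lambda_z$ are independent, with mean 1 and variance at most $n^{0.22}$.

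The law $\Lambda_z\cdot P_0$ agrees with $P^*$ until the load exceeds $I_r$. Writing $R(S)$ for the set of $z$ for which the output $S$ is wrong, we get
$$P^*(\text{error})\ge\mathbb E_0\Big[\frac1J\sum_{z\in R(S)}\Lambda_z\Big]-0.03.$$
There are at most $n^k$ sets $R(S)$. By Lemma 1, replacing every $\Lambda_z$ by 1 changes the expectation by $O(n^{0.11}\sqrt{k\ell/J})=o(1)$. Now use (2). ∎

We show that the error probability exceeds $\delta$ in each of three cases.

**Case 1: $\ell_{r-1}<L$.** Here $F_r=O(nkL)$. Take $b=\lfloor n/(2k)\rfloor$, so that $\mu=O(cL)$. Under $P_0$, an error with load at most $100\mu$ has probability at least $0.18$. Lemma 2(a) gives $P_z(\text{error})\ge0.03e^{-O(cL)}>\delta$.

**Case 2: $\ell_{r-1}\ge L$ and $\log\gamma\le L$.** Take $b=\max\{1,\lfloor1/(2\sqrt\gamma)\rfloor\}$. Then $\frac n4\sqrt{L/u}\le kb\le n/2$, and the definition of $F_r$ gives $\mu=O(c\ell_{r-1})$ and $\mu_1=O(cL)$.

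The load after round 2 has the same law under $H_z$ and $P_0$. By Markov's inequality the Claim applies to $H_z$. So under $H_z$, an error with first-round load at most $100\mu_1$ has probability at least $0.14$. Since $H_z$ and $P_z$ differ only in round 1, Lemma 2(a) gives $P_z(\text{error})\ge0.01e^{-O(cL)}>\delta$.

**Case 3: $\ell_{r-1}\ge L$ and $\log\gamma>L$.** Take $b=1$. Then $k\ge n\sqrt{L/u}\ge\sqrt n$, $\mu_1=O(c\log\gamma)$ and $\mu=O(c\ell_{r-1}(\log\gamma)/\gamma)$. Split according to whether the first-round load exceeds $100\mu_1$. By Lemma 2(a), the $P_z$-probability that the load after round 2 exceeds $I_2$ is at most
$$0.01+\gamma^{O(c)}\sqrt{O(c)(\log\gamma)/\gamma}\le0.02.$$
The Claim gives $P_z(\text{error})\ge0.15>\delta$. ∎

## C Proof of Theorem 2

All random sets below are uniform subject to their sizes and the stated relations. We suppress rounding of large sizes.

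### C.1 Two rounds: the term $n^{4/3}L$

Let $B=cn^{4/3}L$. Fix a set $K$ of $k-1$ items, choose $X$ of size $N=n^{2/3}$ outside it, and choose distinct $y,y'\in X$. Let $P$ have layers $(K,X,\text{rest})$. Obtain $P'$ by making $\{y,y'\}$ a separate layer just below $K$. Obtain $P''$ by further placing $y$ above $y'$. The only solution of $P''$ is $K\cup\{y\}$.

Under $P$, the expected first-round load between $\{y,y'\}$ and $X$ is $O(BN/n^2)=O(cL)$. The expected total load on the pair $\{y,y'\}$ is $O(B/N^2)=O(cL)$. So the event $E$ that both loads are $O(cL)$ has probability at least $1/2$.

This event is determined by round 1, so Lemma 2(a) gives $P'(E)\ge e^{-O(cL)}/4$. By symmetry between $y$ and $y'$, the output differs from $K\cup\{y\}$ on at least half of this probability. A second application of Lemma 2(a) gives $P''(\text{error})\ge e^{-O(cL)}/64>\delta$.

### C.2 Two rounds: the term $n^{4/3}(L\log k)^{1/3}$

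By C.1 we may assume $\log k>L^2$. Then $k$ is large and $k^{-0.04}\le\delta$. Put
$$B=cn^{4/3}(L\log k)^{1/3},\quad w=k^{0.1},\quad N_1=n^{2/3}(L\log k)^{-1/3},\quad N_2=LN_1.$$
Let $P$ have layers $(K,Y,X_1,X_2,\text{rest})$. Here $K$ is fixed of size $k-w$, and $Y,X_1,X_2$ are random of sizes $2w,N_1,N_2$. For a uniform ordered pair $z=(t,i)$ of distinct items in $Y$, obtain $P_z$ by setting $M_{ti}=\epsilon$. This is the hard distribution.

Call a pair *weak* if its second-round load is at most $I=\sqrt c\log k$. Call $y\in Y$ *neglected* if at least $0.9$ of its pairs within $Y$ are weak. We first show that a uniform $y\in Y$ is neglected with probability at least $\delta^{0.1}/4$ under $P$.

Obtain $P'$ from $P$ by moving $y$ into $X_2$. Obtain $P''$ by also moving a uniform $y'\in Y\setminus\{y\}$ into $X_1$. Given the layers of $P''$, the items $y,y'$ are uniform in their layers and independent of the transcript. So their pair fails to be weak with probability at most $B/(N_1N_2I)=O(\sqrt c)$.

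The pairs on which $P'$ and $P''$ differ have expected first-round load $O(BN_1/n^2)=O(c)$. By Lemma 2(b) and Markov's inequality, $y$ is neglected with $P'$-probability at least $3/4$. The pairs on which $P$ and $P'$ differ have expected first-round load $O(BN_2/n^2)=O(cL)$. So with $P'$-probability at least $1/2$, $y$ is neglected and this load is $O(cL)$. Lemma 2(a) gives the asserted bound.

Next, answer round 1 of $P_z$ according to $P$. By Lemma 2(b), this changes the error probability by $O((B/n^2)^{1/3})=O(n^{-0.2})$. Condition on the layers and on round 1. This fixes the weak pairs and leaves $z$ uniform.

An output that is not $K$ plus half of $Y$ is wrong for every $z$. Any other output bisects $Y$ and is wrong for one orientation of every crossing pair. A neglected item lies in at least $0.8w$ weak crossing pairs. Hence, under $P$, the expected fraction of $z$ that are weak and make the output wrong is at least $\delta^{0.1}/20$.

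For weak $z$, let $\Lambda_z$ be the second-round likelihood ratio of $P_z$ to $P$. Its variance is at most $e^{22I}$. These ratios are independent among the pairs with $t<i$, and also among those with $t>i$. Apply Lemma 1 to each class, with at most $2^{2w}+1$ sets. Weighting the preceding fraction by $\Lambda_z$ changes its expectation by $O(e^{11I}w^{-1/2})=O(k^{-0.04})$. The error probability is therefore at least $\delta^{0.1}/20-O(\delta)>\delta$.

### C.3 Three rounds

By (1) and Theorem 1 we may assume $k\le\sqrt\ell$. Put $\kappa=\log2k$, $N=n\sqrt{\kappa/\ell}$ and $B=cN\ell=cn\sqrt{\kappa\ell}$. Choose nested sets
$$Y_4\subset Y_3\subset Y_2\subset Y_1\subset X\quad\text{of sizes}\quad k,\ 2k,\ n^{0.1},\ n^{0.4},\ N.$$
Let $P_i$ have top layer $Y_i$, followed by the successive differences of the chain $Y_i\subset\dots\subset Y_1\subset X\subset[n]$. The hard distribution is $P_4$, whose only solution is $Y_4$. The expected first-round load inside $Y_1$ is $O(Bn^{-1.2})=o(1)$, so the four first-round laws are within $o(1)$ of one another.

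Let $d_i(y)$ be the load on all pairs containing $y$ in the first $i$ rounds. To *demote* a uniform member $y$ of the top layer, move it into $X\setminus Y_1$. This changes only pairs between $y$ and $X$, whose expected first-round load is $O(BN/n^2)=O(c\kappa)$. After demotion, $y$ is uniform in a layer of size at least $N/2$. Thus
$$\Pr\nolimits_{\text{demoted}}(d_i(y)>x)\le4c\ell/x.\tag{3}$$

**Step 1: two rounds reveal almost nothing about $Y_3$ within $Y_2$.** Work under $P_1$ with $y$ uniform in $Y_3$. Its first-round load into $X$ exceeds $\ell/1000$ with probability $O(\kappa/\ell)$. By (3) and Lemma 2(a),
$$P_1(d_2(y)>n^{0.05})\le O(\kappa/\ell)+n^{0.011}\sqrt{4c\ell n^{-0.05}}=o(1/k).$$
Given $X,Y_1,y$ and round 1, each other item lies in $Y_2$ with probability $O(n^{-0.3})$. So with probability $1-o(1)$, the load between $Y_3$ and $Y_2$ in rounds 1 and 2 is $o(1)$. This event is determined by round 1, so the same holds under $P_2$. By Lemma 2(b), $P_4$ is within $o(1)$ of the oracle $H$ that uses $P_2$ in rounds 1 and 2, and $P_4$ in round 3.

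**Step 2: two members of $Y_3$ receive few comparisons.** Let $E$ be the event that at least two items of $Y_3$ have $d_2\le\ell/1000$. It is determined by round 1. Work under $P_1$ and fix the nested sets.

For $y\in Y_3$, let $\Lambda_y$ be the likelihood ratio for demoting $y$, restricted to first-round comparisons between $y$ and $X\setminus Y_1$. If their load exceeds $\kappa/22$, set $\Lambda_y=0$ instead. These variables are independent, with mean at most 1 and second moment at most $2k$. Therefore
$$\bar\Lambda=\Big(\frac1k\sum_{y\in Y_4}\Lambda_y\Big)\Big(\frac1k\sum_{y\in Y_3\setminus Y_4}\Lambda_y\Big)\quad\text{satisfies}\quad\mathbb E\bar\Lambda^2\le9.$$
Averaged over the sets, weighting by $\bar\Lambda$ simulates the demotion of one uniform item from each half of $Y_3$. The simulation error is $O(c)$ from the truncation and $o(1)$ from pairs inside $Y_1$. Inequality (3) applies to each demoted item, so $\mathbb E[\bar\Lambda1_E]\ge0.9$. Cauchy–Schwarz gives $P_1(E)\ge0.09$, and hence $H(E)\ge0.09-o(1)$.

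**Step 3: the last round does not separate them.** For uniform $y\in Y_3$, apply (3) and Lemma 2(a) to the first two rounds of $P_2$:
$$H\big(d_2(y)\le\ell/1000,\ d_3(y)>n^{0.05}\big)\le n^{0.011}\sqrt{4c\ell n^{-0.05}}=o(1/k).$$
Given the layers of $P_2$, the item $y$ and the first two rounds, each other item lies in $Y_3$ with probability $O(kn^{-0.1})$. Together with Step 2, this shows that with probability at least $0.08$, two members of $Y_3$ have third-round load at most $n^{-0.01}$ into $Y_3$.

Choose such a pair without reference to $Y_4$, which under $H$ is still a uniform half of $Y_3$. With probability at least $1/2$, $Y_4$ contains exactly one of the two. Exchanging them changes the unique solution, but changes the third-round law by only $o(1)$, by Lemma 2(b). The error probability is at least $0.08/4-o(1)>\delta$. ∎

## D Subroutines

We prove failure bounds of $O(\delta)$, for any $\delta\ge n^{-2}$. Dividing $\delta$ by a constant then gives the theorems. Each subroutine uses its own randomness and comparisons, and is cut off if it exceeds its stated cost. All strong tests are accurate with probability at least $1-n^{-5}$. We charge the complementary event once and do not mention it again.

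### D.1 Shrinking and sieving

**Lemma 3 (SHRINK).** Let $t=|V|$ and $1\le k'\le t/2$. Suppose we have accurate tests between $V$ and some anchors in $V$, one of which has rank in $[0.8t,0.9t]$ within $V$. Then we can do one of the following:

- reduce $(V,k')$ to a problem with at most $0.95t$ items and target at most $k'$;
- *stall* with a closed set $T$ of size less than $\min\{k',0.05t\}$ that contains $W_3(i)$ for each of the best $\lceil0.8t\rceil$ items $i$.

*Proof.* Take the sets $\hat W_2(a)$ of size at most $0.9t$. Add them one at a time to a union $T$, stopping if $|T|\ge0.05t$. The set $T$ is closed and $|T|\le0.95t$. If $|T|\ge0.05t$ or $|T|\ge k'$, apply (R1). Otherwise all the sets were added. They include that of the specified anchor, since its winner set contains only better items. Monotonicity of $W_3$ completes the proof. ∎

**Lemma 4 (Sieve).** Suppose each of $J\le n^2$ objects is positive, negative or neither, and at most $J'$ are not negative. Suppose a check of strength $s$ costs $O(s)$, and rejects a positive object or accepts a negative one with probability at most $e^{-s}$. Let $q\ge1$ and $\max\{\ell_q,L\}\le m=O(\ell)$.

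There is a $q$-round procedure in which positive objects survive independently, each with probability at least $1-e^{-m}$. With probability $1-O(\delta)$, no negative object survives and the cost is $O(Jm+J'\ell)$.

*Proof.* Put $m_1=m$ and $m_{i+1}=\min\{e^{m_i},\ell\}$. In round $i$, check all survivors at strength $10m_i$. Stop after the first round with $m_i\ge\ell$, which is at most round $q$.

A positive object is lost with probability at most $\sum_ie^{-10m_i}\le e^{-m}$. A negative object passes the last check with probability at most $n^{-10}$. After round 1, the expected cost of negative objects is $O(J\sum_ie^{-9m_i})=O(\delta J)$, so Markov's inequality applies. Every other object costs $O(\sum_im_i)=O(\ell)$. ∎

**Probing.** Let $R$ contain each item independently with probability $n^{-0.6}$, and let $V$ be independent of $R$. With probability $1-n^{-\omega(1)}$, all of the following hold: $|R|=O(n^{0.4})$; $R$ contains at most $\ell$ of the best $\sqrt n$ items of $V$; and, if $|V|\ge n^{0.65}$, it contains more than $\ell$ of the best $n^{0.65}$.

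To *probe* $a$, test it strongly against $R$. Call $a$ *$s$-crowded* if $|\hat W_s(a)\cap R|>\ell$. Since true winner sets are initial segments,
$$s\text{-crowded}\ \Rightarrow\ |W_{s-1}(a)|>\sqrt n,\qquad\text{not }s\text{-crowded}\ \Rightarrow\ |W_{s+1}(a)|\le n^{0.65}.\tag{4}$$

### D.2 Flat windows

**Lemma 5 (FLAT).** Let $r\ge2$ and $k\ge L$. There is an $r$-round procedure of cost $O(F_r)$ with the following guarantee. After round 1 it receives an orientation of the order and a set $V$ with $|V|\ge n^{0.7}$. After round $r$ it receives $k'\le k$ and a set $T$ with $|T|\le\sqrt n$. If these inputs are independent of its own randomness and comparisons, and $(V,k',T)$ is flat, it solves $(V,k')$ with probability $1-O(\delta)$.

*Proof.* **Round 1.** For each power of two $v\in[\max\{k,n^{0.7}\},2n]$, let $A_v$ contain each item independently with probability $\min\{1,Ck/v\}$. By Chernoff bounds, with probability $1-O(\delta)$ we have $|A_v|=O(nk/v)$ for all $v$ at once. Probe all these items, at cost $O(kn^{0.7}\ell)=O(F_r)$.

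If $vku>F_r$, also *screen* $A_v$: test every pair in $[n]\times A_v$ at strength
$$m_v=L+\log(vku/F_r).$$
Use separate comparisons for each ordered pair. Screening costs $O(n^2k\sum_vm_v/v)$. If $\gamma\le1$, the sum starts above $v=F_r/(ku)$, so the cost is $O(n^2k^2uL/F_r)=O(F_r)$. If $\gamma>1$, then $v\ge k$ and $m_v\le L+\log\gamma+\log(v/k)$, so the cost is again $O(F_r)$.

**Later rounds.** Call the best $\lceil0.7|V|\rceil$ items of $V$ *good*. Take the least scale $v\ge|V|$. Its sampling probability is at least $\min\{1,Ck/(2|V|)\}$. So with probability $1-O(\delta)$, the set $A_v\cap V$ has $O(k)$ items, at least $k'$ of them good.

Remove the 12-crowded items from this set, and call the remainder $A$. By (4) and $|T|\le\sqrt n$, no good item is removed. Also by (4), for every $a\in A$ the set $W_{13}(a)$ has at most $n^{0.65}$ members, all of them good.

A *cell* $(j,a)\in V\times A$ is positive if $M_{ja}\ge15\eta$ and negative if $M_{ja}<13\eta$. It passes a test if $\hat M_{ja}\ge14\eta$. If scale $v$ was screened, discard the cells that failed. The expected number of negative cells left is $O(vke^{-m_v})=O(\delta F_r/u)$. If it was not screened, there are only $O(vk)=O(F_r/u)$ cells in all.

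In both cases, $O(F_r/u)$ negative cells remain with probability $1-O(\delta)$. There are $O(kn^{0.65})$ other cells. Apply Lemma 4 with $q=r-1$ and $m=u$, at cost $O(F_r)$. With probability $1-O(\delta)$ no negative cell survives. Over both stages, positive cells are lost independently, each with probability at most $p=2\delta$.

**Output.** Let $H$ be the set of items $j\in V\setminus T$ with a surviving cell $(j,a)$. Call $a\in A$ *clean* if no cell $(j,a)$ with $j\notin T$ survives. Start with $T$, add members of $H$, and once $H$ is exhausted add clean items. Stop at size $k'$. Every good member of $A$ is clean, so this size is reached.

**Correctness.** The set $T$ is closed and all members of $H$ are good. So the output can fail only if $M_{ja}\ge\epsilon$ for a clean $a$ and some $j\notin T\cup H$.

Number the rows $V\setminus T$ from best to worst, and the columns $A$ from worst to best. Suppose $(j,a)$ is in position $(x,y)$. By SST, all cells $(x',y)$ with $x'\le x$ and all cells $(x,y')$ with $y'\le y$ are positive. The former were lost because $a$ is clean, and the latter because $j\notin H$. The probability that this happens in any position is at most
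$$\sum_{x,y\ge1}p^{x+y-1}=\frac p{(1-p)^2}=O(\delta).\qquad∎$$

When $k<L$, we run FLAT with $\lceil L\rceil$ in place of $k$. Its cost is then $O(n\ell^2)$. For fixed $\delta$ it is still $O(F_r)$.

### D.3 Tournaments

A *tournament with group size $x$* partitions $[n]$ randomly into $\lceil n/x\rceil$ groups of size at most $x$. Each group is placed on a balanced binary bracket. Every pair whose lowest common ancestor has depth $d$ is tested at strength $d+6$. A group has $O(x^22^{-d})$ such pairs, so the tournament takes one round and costs $O(nx)$.

Given a set $U$ and an orientation afterwards, we play each bracket among the members of $U$, with byes for absent items, deciding matches by the sign of $\hat M$. An item that beats all other participants in its group by at least $\eta$ wins with probability at least $1-\sum_de^{-d-6}>0.995$.

**Lemma 6 (FILTER).** For group size $x$ and strength $m\ge1$, there is a one-round procedure of cost $O(nxm)$ that, given an independent set $U$ afterwards, returns $Z\subseteq U$ with $|Z|\le2\lceil n/x\rceil$. If $j\in U$ beats all but at most $n/(1000x)$ other members of $U$ by at least $\eta$, then $\Pr(j\notin Z)\le e^{-m}$.

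*Proof.* Run $\lceil Cm\rceil$ independent tournaments and keep the items that win their group in more than half of them. The size bound follows by counting wins. The group of $j$ contains an exceptional item with probability at most $0.001$. So $j$ wins each time with probability at least $0.99$, and Hoeffding's inequality applies. ∎

### D.4 One round with missing items

**Lemma 7 (DECODE).** Fix a problem $(V_0,k')$ with $k'\le k$. Let $t_h=\delta^{-100}(20/19)^h$, where $h$ runs from $0$ at least until $t_h\ge|V_0|$. Let $Z_*$ and the $Z_h$ be random sets such that:

(i) $\Pr(j\notin Z_h)\le t_h^{-2}$ for every $j\in V_0$;

(ii) $\Pr(|V\setminus Z_*|>|V|/10)=O(\delta)$ for every fixed $V\subseteq V_0$ with $t_0<|V|\le k^3$.

Make the following tests in one round, which requires no knowledge of $V_0$.

- Test all pairs in $Z_0$ at strength $3\log t_0$.
- For each $h\ge1$, mark every item independently with probability $t_h^{-1/2}$. Test the marked items of $Z_h$ against all of $Z_h$ at strength $3\log t_h$.
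- Test all of $Z_0\times Z_*$ at strength $6\log k+L$.

Given $(V_0,k')$ afterwards, we can solve it with probability $1-O(\delta)$.

*Proof.* Draw the marks and the outcomes for all pairs in advance, independently of the sets $Z_h,Z_*$. First consider an ideal run that can read all these outcomes.

Let $V$ be the current window, with size $t$ and target $k'\le t/2$ by (R2). If $t_{h-1}<t\le t_h$ for some $h\ge1$, apply SHRINK using the level-$h$ marks and tests. If $t\le t_0$, use the level-0 tests. When these are accurate, the relation $\hat M_{ij}\ge2\eta$ is acyclic, and the first $k'$ items of a topological order solve the problem.

Every reduction lowers the level, so each level's data are used at most once and are independent of the window they are used on. At level $h$, all tests within $V$ are accurate except with probability $1/t_h$. For $h\ge1$, Chernoff bounds give two more properties except with probability $O(1/t_h)$: some marked item has rank in $[0.8t,0.9t]$, and at least $\sqrt t/4$ of the best $\lceil0.8t\rceil$ items are marked.

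The ideal run is independent of $Z_h$, so (i) gives $V\subseteq Z_h$ except with probability $1/t_h$. Since $\sum_h1/t_h=O(\delta)$, the actual data reproduce a correct ideal run with probability $1-O(\delta)$.

It remains to finish when SHRINK stalls with a set $T$.

If $t>k^3$, pad $T$ with marked items $a\in V$ such that $\hat W_4(a)\subseteq T$. These have $W_5(a)\subseteq T$, so the result is closed. Every marked item among the best $\lceil0.8t\rceil$ qualifies, and there are at least $\sqrt t/4\ge t^{1/3}\ge k$ of them.

If $t\le k^3$, use the third family of tests. Let $j^*$ be the best item of $V\setminus T$. With probability $1-O(\delta)$, these tests are accurate within $V$, $j^*\in Z_0$, and $|V\setminus Z_*|\le t/10$. Pad $T$ with items $a\in V\cap Z_*$ such that $\hat W_4(a)\cap Z_0\subseteq T$. At least $0.7t\ge k'$ items qualify. Each has $M_{j^*a}<5\eta$, so by SST no item outside $T$ beats it by $\epsilon$. ∎

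**Corollary 2.** A problem with $t$ items and target at most $k$ can be solved in one round at cost $O(t^2\log(k/\delta))$, with probability $1-O(\delta)$.

*Proof.* Take $Z_*$ and all $Z_h$ to be the whole set. The levels $h\ge1$ have expected cost $O(t^2\sum_ht_h^{-1/2}\log t_h)=O(\delta t^2)$. Apply Markov's inequality. ∎

## E Proof of Theorem 3

The lower bound follows from Theorems 1 and 2. We show that for every $r\ge2$, Algorithm 1 has cost $O(F_r+n\lambda)$ and fails with probability $O(\delta)$. This also proves the first assertion of Theorem 5, since $n\lambda=O(nk)$ when $k\ge n^{0.4}$.

**Round 1.** The anchors cost $O(n^{5/4}\ell^3)$, and FLAT costs $O(F_r+n\ell^2)$. We have $\log t_h=O(L+h)$ and $h=O(\ell)$, so the filters cost $O(n\lambda\sum_h(h+1)^{-2})=O(n\lambda)$. So does the single tournament. SHRINK is called $O(\ell)$ times. Each fresh batch contains an anchor of the required rank except with probability $n^{-\Omega(C)}$.

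**Case 1.** Removing $T$ leaves at least $0.95n^{3/4}$ items, and the new target is at most half their number. The best $\lceil0.75|V|\rceil$ of them have empty $W_3$ in the new window. So the input to FLAT is flat, and Lemma 5 applies.

**Case 2.** Corollary 2 costs $O(|U|^2\ell)$. This is $O(n^{3/2}\ell)=O(nk)$ if $k\ge n^{0.55}$, and $O(n^{1.2}\ell)$ if $|U|\le\rho$.

**Case 3: correctness.** The labels are correct because the strong tests are accurate. With probability $1-n^{-\Omega(C)}$, at least $k$ of the best $\rho$ items of $U$ are sampled. If fewer than $k'$ sampled items are light, then some sampled $a$ among the best $\rho$ is heavy.

The set $V_0$ contains the best $k'$ items of $U$, so by (R3) it suffices to solve $(V_0,k')$. Every $j\in V_0$ has $M_{ja}\ge\eta$. Hence $j$ is among the best $\rho$ items of $U$, and beats everything outside them by at least $\eta$. Since $\rho\lceil\lambda\rceil/(n-1)\le n^{-0.06}$, Lemma 6 gives condition (i) of Lemma 7.

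For condition (ii), fix $V\subseteq V_0$ with $t_0<|V|\le k^3$. These inequalities force $\delta>n^{-0.03}$. An item of $V$ shares its group with another of the best $\rho$ items with probability at most $n^{-0.06}$. By Markov's inequality, at most $|V|/20$ items do so, except with probability $O(\delta)$.

Given the partition, the other items of $V$ lie in distinct groups. They win independently, each with probability at least $0.99$. More than $|V|/20$ of them lose with probability $e^{-\Omega(|V|)}=O(\delta)$. This proves (ii), and Lemma 7 applies.

**Case 3: cost.** Labelling costs $O(|U|^2(k+\ell)\ell/\rho)=O(n^{0.9}(k+\ell)\ell)=O(nk)$. We have
$$|Z_*|=O(n/\lambda),\qquad|Z_h|=O\big(n(L+h)(h+1)^2/\lambda\big).$$
The levels $h\ge1$ of DECODE have expected cost $O(\sum_h|Z_h|^2t_h^{-1/2}\log t_h)=O(\delta n^2L^3/\lambda^2)$. With probability $1-O(\delta)$, DECODE therefore costs
$$O\Big(\frac{n^2}{\lambda^2}\big(L^3+L\log k\big)\Big)=O(n\lambda).\qquad∎$$

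## F Proofs of Theorems 4 and 5

Theorem 4 follows from Theorems 1, 2 and 5. It remains to analyze Algorithm 2 for fixed $\delta$, $r\ge3$ and $k<n^{0.4}$. In this range $F_r=\Theta(nk\sqrt{\ell_{r-1}})$, so we need cost $O(n\lambda)$.

Choose the constant in $\lambda$ so large that all failure terms below that vanish as $\lambda\to\infty$ are at most $\delta$. For large $n$ we have $\lambda\le n^{0.41}$ and $\nu\ge n^{3/4}$. Let $\mathrm{Top}$ be the best $k$ items of $[n]$. If a window contains $\mathrm{Top}$, a light item has the same $W_9$ in that window as in $[n]$. So labels relative to such a window are also correct relative to $[n]$.

**Lemma 8 (Labelling).** Given $V\supseteq\mathrm{Top}$ and a set $A$ of at most $\lambda^2$ items, we can label $A$ in $r-1$ rounds at cost $O(|A|(|V|+\nu)\log\lambda)$, with probability $1-O(\delta)$.

*Proof.* Run two sieves on $V\times A$, one for each $s\in\{8,10\}$. In sieve $s$, a cell is positive if its margin is at least $(s+1)\eta$ and negative if its margin is below $(s-1)\eta$. Use $q=r-1$ and $m=10\log\lambda\ge\max\{\ell_{r-1},L\}$.

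During their first round, also probe $A$. Label the 6-crowded items heavy, which is correct by (4), and drop their cells. Every remaining item has at most $n^{0.65}$ cells that are not negative. Lemma 4 gives the cost bound.

Let $E_s(a)$ be the set of rows whose cell with $a$ survives sieve $s$. A union bound over the at most $2k\lambda^2$ cells with row in $\mathrm{Top}$ gives, with probability $1-O(\delta)$,
$$W_{s+1}(a)\cap\mathrm{Top}\subseteq E_s(a)\subseteq W_{s-1}(a).$$
If $|E_8(a)|\ge k$, then $\mathrm{Top}\subseteq W_7(a)$, and we label $a$ heavy. Otherwise $W_9(a)$ is a proper initial segment of $\mathrm{Top}$. We label $a$ light with $T(a)=E_{10}(a)$. ∎

**Round 1 and the loop.** The anchors cost $O(n\lambda^{0.6}\log^3\lambda)$. FLAT and FILTER cost $O(n\lambda)$, and selecting $A_2$ costs $O(kx'^2)=O(n\log2k)$.

With probability $1-O(\delta)$, the following all hold. Every anchor has at most $n/\lambda^2$ inaccurate tests, by Markov's inequality. None of these tests is against an item of $\mathrm{Top}$. In each iteration the fresh batch supplies enough anchors in $V$, and one of those taken has rank in $[0.8|V|,0.9|V|]$. There are enough batches, since each completed iteration shrinks $V$ by a factor $0.95$.

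An anchor that is not small has $|W_3(a)|\ge\nu-n/\lambda^2\ge k$, so $\mathrm{Top}\subseteq\hat W_2(a)$. The loop therefore preserves $\mathrm{Top}\subseteq V$. Whether or not it stalls, $|U|=O(\nu\log\lambda)$.

**Branch 1.** Labelling $A_0$ costs $O(n\log^2\lambda)$. At a stall, the anchor of rank in $[0.8|V|,0.9|V|]$ has
$$|\hat W_2(a)|\le0.9|V|+n/\lambda^2\le0.95|V|,$$
so it must be small. If all of $A_0$ is light, then $(V,k,T)$ is flat with $|T|<k\le\sqrt n$. The output is correct by Lemma 5 and (R3).

If some $a\in A_0$ is heavy, then $\mathrm{Top}\subseteq\hat W_4(a)\subseteq U$. Without a stall, $\mathrm{Top}\subseteq U$ as well. From now on we may assume this inclusion, which is determined by round 1.

**Branch 2.** By Markov's inequality, $|A_1\cup A_2|=O(k\lambda^{0.4}\log\lambda)\le\lambda^2$ with probability $1-O(\delta)$. Lemma 8 then costs $O(nk\lambda^{-0.2}\log^3\lambda)=O(n\lambda)$. If $k$ items are light, the output is correct. Otherwise, except with probability $O(\delta)$, two facts hold.

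(a) Every item of $\mathrm{Top}$ beats all but at most $\rho$ items of $U$ by at least $\eta$. This is trivial if $|U|\le\rho$. If $|U|>\rho$, a Chernoff bound shows that $A_1$ contains $k$ of the best $\rho$ items of $U$, and one of them is heavy.

(b) Every item of $\mathrm{Top}$ beats at least $0.9$ of $A_2$ by at least $5\eta$, since fewer than $k$ of its $10k$ members are light.

These are properties of $U$ and $A_2$ alone. It suffices to show that branch 3 succeeds when they hold.

**Branch 3.** By (a), Lemma 6 and a union bound, $\mathrm{Top}\subseteq Z$ with probability $1-\delta$. Also $|Z|=O(n\log(2k)/\lambda)$.

Put $\rho'=\lceil Ln/x'\rceil$. A group of size $x'$ contains one of the best $\rho'$ items of $[n]$ with probability at least $1-\delta$. Suppose it does, and its selected item $a$ is correct. By SST, every item $j$ outside the best $\rho'$ then has $M_{ja}<\eta$. By Markov's inequality, at least $0.9$ of $A_2$ has this property with probability $1-O(\delta)$.

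A *trial* of an item $j$ tests it at strength 3 against a uniform $a\in A_2$, and succeeds if $\hat M_{ja}\ge2\eta$. By (b), an item of $\mathrm{Top}$ succeeds with probability at least $0.85$. An item outside the best $\rho'$ succeeds with probability at most $0.15$. Regard the former items as positive and the latter as negative. The majority of $O(s)$ independent trials is then a check of strength $s$.

The sieve in branch 3 is Lemma 4 applied to $Z$ with these checks, $q=r-2$ and $m=\ell_{r-2}+\log(k/\delta)$. With probability $1-O(\delta)$, it leaves at most $\rho'$ items, including all of $\mathrm{Top}$. Its cost is
$$O\Big(\frac{n\log2k}{\lambda}\,(\ell_{r-2}+\log2k)+\rho'\ell\Big)=O(n\lambda).$$
In round $r$, Corollary 2 solves the problem on the survivors at cost $O(\rho'^2\log2k)=O(nk)$. By (R3), its answer solves $([n],k)$.

The algorithm uses $r$ rounds, has cost $O(n\lambda)$, and fails with probability $O(\delta)$. ∎
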